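\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pn}{\mathcal{P}_{n}^{\ast}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\QED}{$\mathcal{QED}$.}

\begin{document}

\title{The Level of the P-Value Occupation Time Test:\\ A Counterexample and a Short Corrected Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The main theorem of \cite{Hill} asserts that the p-value occupation time [PVOT] test has asymptotic level $\alpha$. We set out to simplify its proof, but the theorem is false and so cannot be proved at full strength. We establish the following instead. (\textit{i}) Under the theorem's assumptions, the test can reject a true null with probability one at every sample size. The same construction refutes the claimed condition for a positive limiting rejection rate. (\textit{ii}) A corrected theorem follows by taking expectations in two elementary inequalities. It gives the best possible general level bound, the one true part of the original theorem, and a valid condition for positivity. (\textit{iii}) Over-rejection also occurs for ordinary chi-squared statistics. In Hill's own numerical design it occurs at every nominal level up to $10\%$.
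\end{abstract}

\section{Introduction}

This paper concerns tests of a hypothesis $H_0$ based on statistics $\cT_n(\lambda)\geq 0$, with p-values $p_n(\lambda)$, that depend on a nuisance parameter $\lambda$. The parameter ranges over a compact set $\Lambda\subset\mathbb{R}^k$ of Lebesgue measure one. The occupation time of the p-value below $u\in(0,1)$ is
\begin{equation*}
\text{\textbf{PVOT:}}\quad \Pn(u)\equiv\int_\Lambda I\left(p_n(\lambda)<u\right)d\lambda .
\end{equation*}
\cite{Hill} proposes rejecting $H_0$ at nominal level $\alpha\in(0,1)$ when $\Pn(\alpha)>\alpha$. His hypotheses are restated as Assumption \ref{as} below. They provide a null limit $\cT$ for the statistic, and a limit $\cU$ with uniform marginals for the p-value. His Theorem 2.1 makes three claims:
\begin{enumerate}
\item[(H.a)] $\lim_{n\to\infty}P(\Pn(\alpha)>\alpha)\leq\alpha$.
\item[(H.b)] The limit is $\alpha$ if, for some $\lambda^\ast$, $\cT(\lambda)=\cT(\lambda^\ast)$ a.s.\ for every $\lambda$.
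\item[(H.c)] The limit is positive if $P(\cU(\lambda)<\alpha,\,\cU(\tl)<\alpha)>\alpha^2$ on a set of pairs $(\lambda,\tl)$ of positive measure.
\end{enumerate}

Our aim was a simpler proof of all three. That aim cannot be met, because (H.a) and (H.c) are false. We disprove them, prove (H.b) as stated, and replace the other two with true statements. In particular, for any $c\in(0,1)$ fixed in advance, the following rule has asymptotic level $\alpha$:
\begin{equation}
\text{\textbf{Corrected PVOT Test:} reject }H_0\text{ if }\Pn(c\alpha)>c. \label{test}
\end{equation}
The threshold $c\alpha$ cannot be raised without further assumptions. Keeping the critical value $c=\alpha$ therefore requires running the pointwise tests at level $\alpha^2$. The proof uses limits at only one or two values of $\lambda$ at a time. It needs neither the continuous mapping argument for the occupation functional nor the exponential bound in \cite{Hill}.

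The closest earlier work concerns combining dependent p-values. For finitely many p-values, the validity and sharpness of (\ref{test}) are due to \cite{Ruger}; see also \cite{Morgenstern} and \cite{VovkWang}. The proof by Markov's inequality is known as well: \cite{MMB} use it for sample splitting, and \cite{GasparinRamdas} for majority votes. Our level bound is that argument with an integral in place of a sum, and we claim no novelty for it. Random rotation, which drives our counterexample, is a standard way to build extremal dependence. The use of a second moment to obtain positivity appears in \cite{Hill}, and the use of level crossings in nuisance parameter problems goes back to \cite{Davies}. We know of no earlier report that (H.a) or (H.c) fails.

Section \ref{sec:ex} introduces three examples. Section \ref{sec:theory} states the disproof and the corrected theorem, Section \ref{sec:cont} treats chi-squared limits, and Section \ref{sec:conc} concludes.

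\subsection{Examples}\label{sec:ex}

Throughout, $\bar\Phi$ is the standard normal upper tail probability, and $z=z_\alpha>0$ solves $2\bar\Phi(z)=\alpha$.

\begin{example}[\textbf{A Rotating P-Value}]\label{ex:rot}
Let $\Lambda=[0,1]$, let the first observation $V$ be uniform on $[0,1]$ under $H_0$, and put $\cW(\lambda)\equiv 2\operatorname{dist}(V+\lambda,\mathbb{Z})$. For $v\in[0,1]$, the set $\{x:2\operatorname{dist}(x,\mathbb{Z})<v\}$ meets every unit interval in measure $v$. Hence
\begin{equation}
P(\cW(\lambda)<v)=v\ \text{ for every }\lambda,\qquad
\int_0^1 I(\cW(\lambda)<v)\,d\lambda=v\ \text{ for every value of }V. \label{rot}
\end{equation}
The p-values $p_n(\lambda)=n\cW(\lambda)/(n+1)$ are uniformly within $1/n$ of the exactly uniform $\cW(\lambda)$. Yet $\Pn(\alpha)=\min\{1,(n+1)\alpha/n\}>\alpha$, so the PVOT test always rejects.
\end{example}

\begin{example}[\textbf{Test of a Normal Mean}]\label{ex:cos}
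Exact p-values do not remove the problem. Let $\bar\xi$ be the mean of $n$ iid $N(\mu,I_2)$ vectors, and test $H_0:\mu=0$ with
\begin{equation*}
\cT_n(\lambda)=n\left(\bar\xi_1\cos\pi\lambda+\bar\xi_2\sin\pi\lambda\right)^2,\qquad\lambda\in[0,1],
\end{equation*}
and $\chi^2(1)$ p-values. Under $H_0$ this is the square of the classical cosine process. Its law is free of $n$ and its paths are smooth, so Assumption \ref{as} holds. Write $\sqrt n\bar\xi$ in polar coordinates $(R,\Theta)$. Then $\cT_n(\lambda)=R^2\cos^2(\pi\lambda-\Theta)$, so $\Pn(\alpha)=(2/\pi)\arccos(z/R)$ if $R>z$, and $\Pn(\alpha)=0$ otherwise. Since $P(R>x)=e^{-x^2/2}$, for every $n$
\begin{equation*}
P\left(\Pn(\alpha)>\alpha\right)=P\left(R>\frac{z}{\cos(\pi\alpha/2)}\right)=\exp\left\{-\frac{z^2}{2\cos^2(\pi\alpha/2)}\right\}.
\end{equation*}
At $\alpha=.05$ this equals $.145$ to three decimals.
\end{example}

\begin{example}[\textbf{Test of Omitted Nonlinearity}]\label{ex:nl}
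In the numerical experiment of \citet[Section 3.3]{Hill}, the null model is $y_t=x_t+\epsilon_t$ with known slope, where all $x_t$ and $\epsilon_t$ are independent $N(0,1)$. Under $H_0$ the statistic is
\begin{equation*}
\cT_n(\lambda)=\frac{\left(\sum_{t=1}^n\epsilon_te^{\lambda x_t}\right)^2}{\sum_{t=1}^n\epsilon_t^2e^{2\lambda x_t}},\qquad\lambda\in[0,1],
\end{equation*}
and p-values come from the $\chi^2(1)$ law. Section \ref{sec:cont} shows that (H.a) fails here too.
\end{example}

\section{Asymptotic Theory}\label{sec:theory}

As in \cite{Hill}, $\cT_n$ and $p_n$ are jointly measurable in the sample and $\lambda$, and we impose the following.

\begin{assumption}[weak convergence]\label{as}
The null is true, and:

\noindent a. $\cT_n$ converges weakly in $l_\infty(\Lambda)$ to a nonnegative process $\cT$ with almost surely bounded, uniformly continuous paths. All $\cT(\lambda)$ share one absolutely continuous distribution function $F_0$.

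\noindent b. $\sup_{\lambda\in\Lambda}|p_n(\lambda)-\bar F_0(\cT_n(\lambda))|\overset{p}{\to}0$, where $\bar F_0\equiv1-F_0$.
\end{assumption}

Define $\cU(\lambda)\equiv\bar F_0(\cT(\lambda))$. Because $F_0$ is continuous, $\cU$ is jointly measurable and each $\cU(\lambda)$ is uniform on $[0,1]$. Continuity of $F_0$ and Slutsky's theorem also give
\begin{equation}
\left(p_n(\lambda_1),\dots,p_n(\lambda_j)\right)\overset{d}{\to}\left(\cU(\lambda_1),\dots,\cU(\lambda_j)\right)
\quad\text{for all }j\geq1\text{ and }\lambda_1,\dots,\lambda_j\in\Lambda. \label{fidi}
\end{equation}

We begin with the disproof. Proofs of the theorems are collected in Appendix \ref{sec:proofs}.

\begin{theorem}\label{th:false}
Let $N$ be any set of positive integers. There are statistics and p-values on $\Lambda=[0,1]$ satisfying Assumption \ref{as} such that, for every $\alpha\in(0,1)$, the hypothesis of \emph{(H.c)} holds and
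\begin{equation*}
P\left(\Pn(\alpha)>\alpha\right)=I(n\in N)\quad\text{for all }n.
\end{equation*}
Thus $N=\mathbb{N}$ refutes \emph{(H.a)}, $N=\emptyset$ refutes \emph{(H.c)}, and $N=2\mathbb{N}$ shows that the limit need not exist.
\end{theorem}

\begin{remark}
Both errors arise in Hill's Lemma A.1, which concerns $\cP\equiv\int_\Lambda I(\cU(\lambda)<\alpha)d\lambda$. Its proof expands $E[e^{t\cP}]$ in a power series and bounds every $E[\cP^i]$ by $\alpha$. That bound fails at $i=0$, where the moment is one. No Chernoff bound can help, since $E[\cP]=\alpha$ and Jensen's inequality give $e^{-t\alpha}E[e^{t\cP}]\geq1$ for all $t$. For (H.c), the proof infers that $\cP$ has positive variance from positive covariances on part of $\Lambda\times\Lambda$. Negative covariances elsewhere can cancel these, and in Example \ref{ex:rot} they cancel exactly.
\end{remark}

The corrected theorem measures dependence across $\lambda$ by
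\begin{align*}
D(u)&\equiv\int_\Lambda\int_\Lambda P\left(\cU(\lambda)<u\leq\cU(\tl)\right)d\lambda\,d\tl,\\
\sigma^2(u)&\equiv\int_\Lambda\int_\Lambda\left\{P\left(\cU(\lambda)<u,\,\cU(\tl)<u\right)-u^2\right\}d\lambda\,d\tl=u(1-u)-D(u).
\end{align*}

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold, and let $u,c,\alpha\in(0,1)$.\medskip

\noindent a. $\limsup_{n\to\infty}P(\Pn(u)>c)\leq\min\{1,u/c\}$, so test (\ref{test}) has asymptotic level $\alpha$. For each $(u,c)$, the bound is the limit for some sequence satisfying Assumption \ref{as}.\medskip

\noindent b. We have
\begin{equation*}
u-\frac{D(u)}{1-c}\leq\liminf_{n\to\infty}P\left(\Pn(u)>c\right)\leq\limsup_{n\to\infty}P\left(\Pn(u)>c\right)\leq u+\frac{D(u)}{c}.
\end{equation*}
Under the hypothesis of \emph{(H.b)}, $P(\Pn(u)>c)\to u$. In particular, \emph{(H.b)} is true.\medskip

\noindent c. $\liminf_{n\to\infty}P(\Pn(\alpha)>\alpha)\geq\sigma^2(\alpha)/(1-\alpha)$. This is positive if the hypothesis of \emph{(H.c)} holds and the joint probability there is at least $\alpha^2$ for almost all remaining pairs.
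\end{theorem}

\begin{remark}
Changing only the critical value cannot repair the original test in general. By (a), the worst limiting null rejection rate of the rule $\Pn(\alpha)>c$ exceeds $\alpha$ for every $c\in(0,1)$, while for $c\geq1$ the rule never rejects.
\end{remark}

\begin{remark}
The consistency property in \citet[Theorem 2.2.b]{Hill} carries over to (\ref{test}). Suppose that under an alternative $P(p_n(\lambda)<c\alpha)\to1$ for each $\lambda$ in a set $A$ of measure $m>c$. Then $\Pn(c\alpha)\geq m-\int_AI(p_n(\lambda)\geq c\alpha)d\lambda$. The mean of the last integral tends to zero by bounded convergence, so the rejection probability tends to one.
\end{remark}

\section{Example \ref{ex:nl} Continued}\label{sec:cont}

In Example \ref{ex:nl}, the multivariate central limit theorem shows that the finite dimensional distributions of $n^{-1/2}\sum_t\epsilon_te^{\lambda x_t-\lambda^2}$ converge to those of a zero mean Gaussian process $\cZ$ with covariance
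\begin{equation}
E\left[e^{(\lambda+\tl)x_t}\right]e^{-\lambda^2-\tl^2}=e^{-(\lambda-\tl)^2/2},\qquad\lambda,\tl\in[0,1]. \label{kernel}
\end{equation}
Kolmogorov's criterion lets us take $\cZ$ to have continuous paths. Further, $n^{-1}\sum_t\epsilon_t^2e^{2\lambda x_t-2\lambda^2}\overset{p}{\to}1$ for each $\lambda$. Hence (\ref{fidi}) holds with $\cU(\lambda)=2\bar\Phi(|\cZ(\lambda)|)$, and both parts of the next result apply.

\begin{theorem}\label{th:chi}
Let (\ref{fidi}) hold with $\cU(\lambda)=2\bar\Phi(|\cZ(\lambda)|)$, where $\cZ$ is a zero mean, unit variance Gaussian process with continuous paths. Write $L(\alpha)\equiv\liminf_{n\to\infty}P(\Pn(\alpha)>\alpha)$.\medskip

\noindent a. If $|E[\cZ(\lambda)\cZ(\tl)]|<1$ for almost all $(\lambda,\tl)$, then $L(\alpha)/\alpha\to\infty$ as $\alpha\to0$.\medskip

\noindent b. If $\Lambda=[0,1]$ and the covariance is (\ref{kernel}), then
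\begin{equation}
L(\alpha)\geq\alpha\left(2-\frac{2s}{\pi}-s^{\tau}-s^{1/\tau}\right),\quad\text{where }s\equiv e^{-z^2/2}\text{ and }\tau\equiv\tanh(1/4). \label{lower}
\end{equation}
In particular $L(.01)>.015$, $L(.05)>.064$, and $L(\alpha)>1.11\alpha$ for all $\alpha\in(0,.10]$.
\end{theorem}

\begin{remark}
\citet[Section 3.3]{Hill} reports a simulated asymptotic null rejection rate of $.0499$ for this design at $\alpha=.05$. That figure is incompatible with (b). We have not rerun the simulation and do not know the source of the discrepancy.
\end{remark}

\section{Conclusion}\label{sec:conc}

Of the three parts of Hill's theorem, only the part on perfect dependence holds as stated. Weak convergence alone places no upper bound below one on the null rejection rate of the PVOT test, and the test over-rejects for standard chi-squared statistics. Level guarantees deduced from (H.a) therefore need to be reexamined. R\"uger's rescaling (\ref{test}) restores the level with a short proof, and no larger pointwise threshold does so under Assumption \ref{as}.

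\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Appendix: Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem \ref{th:false}.}\quad Take $\cW$ from Example \ref{ex:rot}. Let $a_n=n/(n+1)$ for $n\in N$ and $a_n=1$ otherwise, and set
\begin{equation*}
p_n=a_n\cW,\qquad\cT_n=1-p_n,\qquad\cT=1-\cW.
\end{equation*}
The paths of $\cT$ take values in $[0,1]$ and are $2$-Lipschitz, and $F_0$ is uniform by (\ref{rot}). Moreover $\sup_\lambda|\cT_n(\lambda)-\cT(\lambda)|\leq1/n$ and $p_n=\bar F_0(\cT_n)$. So Assumption \ref{as} holds with $\cU=\cW$.

On the set $|\lambda-\tl|<\alpha(1-\alpha)/2$, which has positive measure,
\begin{equation*}
P\left(\cW(\lambda)<\alpha,\,\cW(\tl)<\alpha\right)\geq P\left(\cW(\lambda)<\alpha-2|\lambda-\tl|\right)=\alpha-2|\lambda-\tl|>\alpha^2.
\end{equation*}
This is the hypothesis of (H.c). Finally, (\ref{rot}) gives $\Pn(\alpha)=\min\{1,\alpha/a_n\}$, which exceeds $\alpha$ exactly when $n\in N$. \QED\medskip

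\noindent\textbf{Proof of Theorem \ref{th:main}.}\quad Write $X_n\equiv\Pn(u)\in[0,1]$. Since $P(\cU(\lambda)=u)=0$, Fubini's theorem, (\ref{fidi}) with $j\leq2$, and bounded convergence give
\begin{align*}
E[X_n]&=\int_\Lambda P\left(p_n(\lambda)<u\right)d\lambda\to u,\\
E[X_n(1-X_n)]&=\int_\Lambda\int_\Lambda P\left(p_n(\lambda)<u\leq p_n(\tl)\right)d\lambda\,d\tl\to D(u).
\end{align*}
For every $x\in[0,1]$,
\begin{equation}
I(x>c)\leq\frac{x}{c}\qquad\text{and}\qquad-\frac{x(1-x)}{1-c}\leq I(x>c)-x\leq\frac{x(1-x)}{c}. \label{ineq}
\end{equation}
To check the second statement, note that if $x>c$ the middle term is $1-x$ and $x/c>1$. If $x\leq c$ the middle term is $-x$ and $(1-x)/(1-c)\geq1$.

Put $x=X_n$ in (\ref{ineq}), take expectations, and let $n\to\infty$. This proves the bounds in (a) and (b). Under the hypothesis of (H.b), $\cU(\lambda)=\cU(\tl)$ a.s.\ for each pair, so $D(u)=0$, which completes (b). For (c), take $u=c=\alpha$ in (b) and use $\alpha-D(\alpha)/(1-\alpha)=\sigma^2(\alpha)/(1-\alpha)$. Under the condition stated in (c), the integrand of $\sigma^2(\alpha)$ is nonnegative almost everywhere and positive on a set of positive measure.

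It remains to attain the bound in (a). Let $r=\min\{1,u/c\}$, and let the first observation be $(V,B)$, where $B$ is Bernoulli$(r)$ and independent of $V$. Put $\cU=r\cW$ if $B=1$, and $\cU=r+(1-r)\cW$ if $B=0$. This process has uniform marginals and Lipschitz paths. As in the preceding proof, Assumption \ref{as} holds for $p_n=n\,\cU/(n+1)$, $\cT_n=1-p_n$ and $\cT=1-\cU$. When $B=1$, (\ref{rot}) and $u/r\geq c$ give
\begin{equation*}
X_n=\min\left\{1,\frac{(n+1)u}{nr}\right\}>c.
\end{equation*}
Thus $P(X_n>c)\geq r$ for all $n$, and the upper bound forces convergence to $r$. \QED\medskip

Two lemmas are needed only for Theorem \ref{th:chi}. The first is a simple case of a known principle for integral functionals \citep[cf.][]{CremersKadelka}; we prove it with the moment formula of \cite{Robbins}. Recall that $\cP\equiv\int_\Lambda I(\cU(\lambda)<\alpha)d\lambda$ and $s\equiv e^{-z^2/2}$.

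\begin{lemma}\label{lm:limit}
Under the conditions of Theorem \ref{th:chi}, $L(\alpha)\geq P(\cP>\alpha)$.
\end{lemma}

\noindent\textbf{Proof.}\quad For each $j\geq1$, Fubini's theorem, (\ref{fidi}) and bounded convergence give
\begin{equation*}
E\left[\Pn(\alpha)^j\right]=\int_{\Lambda^j}P\left(p_n(\lambda_1)<\alpha,\dots,p_n(\lambda_j)<\alpha\right)d\lambda_1\cdots d\lambda_j\to E\left[\cP^j\right].
\end{equation*}
Polynomials are dense in $C[0,1]$, so $\Pn(\alpha)\overset{d}{\to}\cP$. Apply the portmanteau theorem to the open set $(\alpha,\infty)$. \QED

\begin{lemma}\label{lm:pair}
Let $(X,Y)$ be standard bivariate normal with correlation $\rho\in(-1,1)$, and let $\tau=(1-\rho)/(1+\rho)$. Then $P(|X|>z,\,|Y|>z)\leq\alpha(s^\tau+s^{1/\tau})$.
\end{lemma}

\noindent\textbf{Proof.}\quad The event implies $|X+Y|>2z$ or $|X-Y|>2z$. The variances of $X+Y$ and $X-Y$ are $4/(1+\tau)$ and $4/(1+1/\tau)$, so its probability is at most $2\bar\Phi(z\sqrt{1+\tau})+2\bar\Phi(z\sqrt{1+1/\tau})$. The function
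\begin{equation*}
e^{x^2/2}\bar\Phi(x)=\frac{1}{\sqrt{2\pi}}\int_0^\infty e^{-xv-v^2/2}dv
\end{equation*}
is decreasing in $x$. Hence $2\bar\Phi(z\sqrt{1+t})\leq\alpha s^t$ for every $t>0$. \QED\medskip

\noindent\textbf{Proof of Theorem \ref{th:chi}.}\quad Here $\cP=\int_\Lambda I(|\cZ(\lambda)|>z)d\lambda$. By Lemma \ref{lm:limit} it suffices to bound $P(\cP>\alpha)$ from below.\medskip

\noindent\textbf{Claim (a).}\quad Let $q\equiv P(\sup_\lambda|\cZ(\lambda)|\leq z)$. The paths are bounded, so $q\to1$ as $\alpha\to0$. Since $P(\cP>0)\leq1-q$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\alpha=E[\cP]\leq\alpha(1-q)+E\left[\cP I(\cP>\alpha)\right]\leq\alpha(1-q)+\left\{E[\cP^2]\,P(\cP>\alpha)\right\}^{1/2}.
\end{equation*}
Therefore $P(\cP>\alpha)/\alpha\geq q^2\alpha/E[\cP^2]$. Now
\begin{equation*}
\frac{E[\cP^2]}{\alpha}=\int_\Lambda\int_\Lambda\frac{P(|\cZ(\lambda)|>z,\,|\cZ(\tl)|>z)}{\alpha}\,d\lambda\,d\tl .
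\end{equation*}
The integrand is at most one. As $\alpha\to0$ we have $s\to0$, so by Lemma \ref{lm:pair} the integrand tends to zero almost everywhere. Hence $E[\cP^2]/\alpha\to0$, proving the claim.\medskip

\noindent\textbf{Claim (b).}\quad Let $A_0$ and $A_1$ be the events that $|\cZ|>z$ throughout $[0,\alpha]$ and throughout $[1-\alpha,1]$, respectively. On either event, continuity extends the inequality to a strictly longer interval, so $\cP>\alpha$.

We use Rice's formula \citep[Theorem 7.3.2]{LLR} in the following form. Consider a zero mean, unit variance stationary Gaussian process with continuous paths, whose correlation function has second derivative $-1$ at zero. The expected number of its upcrossings of a level $y$ in an interval of length $h$ is $he^{-y^2/2}/(2\pi)$, and the same holds for downcrossings. Covariance (\ref{kernel}) meets these conditions.

Fix $y>z$. If $\cZ(0)>y$ and $\cZ\leq z$ somewhere in $[0,\alpha]$, then $\cZ$ downcrosses $y$ in that interval. Markov's inequality therefore gives
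\begin{equation*}
P\left(\cZ>z\text{ throughout }[0,\alpha]\right)\geq\bar\Phi(y)-\frac{\alpha e^{-y^2/2}}{2\pi}.
\end{equation*}
Let $y\downarrow z$, and use symmetry and stationarity to obtain $P(A_0)=P(A_1)\geq\alpha(1-s/\pi)$.

On $A_0\cap A_1$ both $|\cZ(0)|$ and $|\cZ(1)|$ exceed $z$. The correlation of $\cZ(0)$ and $\cZ(1)$ is $e^{-1/2}$, so Lemma \ref{lm:pair} applies with $\tau=\tanh(1/4)$. Thus
\begin{equation*}
P(\cP>\alpha)\geq P(A_0)+P(A_1)-P(A_0\cap A_1)\geq2\alpha\left(1-\frac{s}{\pi}\right)-\alpha\left(s^\tau+s^{1/\tau}\right),
\end{equation*}
which is (\ref{lower}).

To five decimals, $\tau=.24492$, and $s=.03625$, $.14650$, $.25852$ at $\alpha=.01$, $.05$, $.10$. The factor multiplying $\alpha$ in (\ref{lower}) then exceeds $1.53$, $1.28$ and $1.11$, respectively. That factor decreases in $s$, and $s$ increases in $\alpha$, so the last bound holds for all $\alpha\leq.10$. \QED

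\end{document}
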